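\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dh}{\widehat{D}}

\begin{document}

\title{Optimal Rates of Plug-in Phi-Divergence Estimation\\ using Rank-Based Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo and Mehrotra estimate a $\phi$-divergence on $\R^d$ using a partition built from the coordinatewise ranks of the reference sample. We determine how far any plug-in estimator of this kind can improve their bounds. We work in their class of Lipschitz densities with bounded ratio and power law tails of exponent $\alpha$, with class constants that are not too small. For the KL and $\chi^2$ divergences, the optimal worst-case expected error from $n$ samples has order $n^{-1/(2d+1)}$ if $\alpha>d+1$, $n^{-1/(2d+1)}\log n$ if $\alpha=d+1$, and $n^{-\alpha/((d+1)(\alpha+d))}$ if $\alpha<d+1$. The lower bound allows any number and shape of cells, and a peeling algorithm attains it. For $\alpha>d+1$, a fixed grid is polynomially faster than all these estimators. We also find the rate for total variation, the optimal number of cells, and the exact rate of the original estimator. The last result shows that the number of cells stated by Luo and Mehrotra is insufficient for these three divergences when $\alpha>(d+1)/2$.
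\end{abstract}

\section{Introduction}
Consider distributions $P\ll Q$ on $\R^d$ with densities $p$ and $q$, and write $r=p/q$. For a convex function $\phi$, their $\phi$-divergence is
\[
D=D_\phi(P\|Q)=\int\phi(r)\,dQ .
\]
Examples are the Kullback--Leibler (KL) and $\chi^2$ divergences and the total variation (TV) and squared Hellinger distances. Estimates of $D$ serve as two-sample test statistics and as measures of fit for generative models.

A common estimator cuts the space at quantiles of a sample from $Q$, and then compares the counts of two samples in the cells. Quantile grids, median trees and the statistically equivalent blocks of \citet{gessaman} are all built this way. They only compare coordinates, so the estimate is unchanged by increasing transformations of the axes. This invariance is a classical reason to prefer them to a fixed grid \citep{dgl}.

The closest earlier results are as follows. \citet{wkv} proved strong consistency of such an estimator for KL on the line. \citet{silva} treated multivariate partitions, building on \citet{ln}. \citet{lm} gave sufficient numbers of cells and samples for Gessaman's partition, assuming Lipschitz densities, a bounded ratio and power law tails. They gave no lower bound. \citet{stein} bound the error of a rank approximation when the ratio is smooth on the quantile scale, which is a different assumption from smoothness of the densities. \citet{gupta} and \citet{liu} study the divergence lost by partitions designed with knowledge of both distributions. Minimax results for smooth densities that may approach zero are due to \citet{han} for entropy and \citet{zhao} for KL. Their minimax lower bounds apply to all estimators, so they do not measure the cost of using ranks.

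In this paper we find that cost for plug-in estimators, over the class of \citet{lm} with constants that are not too small (Assumption~\ref{ass}). Let $\alpha$ be the tail exponent and $\beta=(d+1)/\alpha$. For KL and $\chi^2$, the table gives the exponent of $1/\varepsilon$ in the numbers of cells and samples for worst-case expected error $\varepsilon$.

\begin{center}
\begin{tabular}{llll}
\hline\hline
Partition & Cells & Samples & Status\\
\hline
Luo--Mehrotra & $2d+d\beta$ & $2d+d\beta+1$ & sharp (Theorem~\ref{thm:gess})\\
Best rank-based & $\max\{2d,d+d\beta\}$ & $\max\{2d,d+d\beta\}+1$ & sharp (Theorems~\ref{thm:cells}, \ref{thm:samples})\\
Fixed grid & $d+d\beta$ & $d+d\beta+1$ & sufficient (Theorem~\ref{thm:grid})\\
\hline\hline
\end{tabular}
\end{center}

The cell counts refer to the approximation error of the partition. At $\alpha=d+1$ the second row has logarithmic factors, which we also determine. As $\alpha\to\infty$, the use of ranks squares the number of cells, from $\varepsilon^{-d}$ to $\varepsilon^{-2d}$. For $\alpha<d+1$ it costs only a constant factor in cells.

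The reason for the exponent $2d$ is the following. An increasing map can stretch a slab of probability $\varepsilon$ to unit width. The density there has height about $\varepsilon$, so it can oscillate $1/\varepsilon$ times and remain Lipschitz. Ranks do not show which slab was stretched. Every axis must therefore be resolved down to probability $\varepsilon^2$.

Some of our tools are standard. Random perturbations of disjoint bumps go back to \citet{assouad}, and regions of low density also drive the lower bounds of \citet{han} and \citet{zhao}. The conditioning argument in Lemma~\ref{lem:tree} is that of \citet{tukey}. Peeling slabs from the faces of a box appears, for another purpose, in \citet{ff}.

\section{Rank-Based Partition Methods for $\phi$-Divergence Estimation}
We observe independent i.i.d.\ samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$, with empirical measures $P_n$ and $Q_n$.

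\begin{definition}
The class $\cP$ consists of the pairs $(P,Q)$ such that $p$ and $q$ are $L_1$-Lipschitz, $p\le L_2q$, and both distributions give mass less than $cs^{-\alpha}$ to $\{\|x\|>s\}$ for every $s>0$. We put
\[
\beta=(d+1)/\alpha,\qquad \sigma=1+d+d\beta .
\]
\end{definition}

\begin{assumption}\label{ass}
The following conditions hold throughout the paper.
\begin{itemize}
\item[(a)] The function $\phi$ is convex on $[0,\infty)$. On $[0,L_2]$ it is H\"older continuous of order $1/2$ and is not affine.
\item[(b)] We have $L_2>1$ and $L_1c^\beta\ge C_0(d,\alpha,L_2)$, where $C_0$ is fixed in the proof of Proposition~\ref{prop:family}.
\end{itemize}
\end{assumption}

All four divergences of the introduction satisfy (a). Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d,\alpha,c,L_1,L_2,\phi$. ``Large'' means larger than such a constant. Our results on sample size concern three divergences, to which we attach parameters $\nu$ and $\theta$:
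\begin{equation}\label{eq:three}
\begin{array}{llll}
\text{KL:}&\phi(t)=t\log t-t+1,&\nu=1,&\theta=1;\\
\chi^2\text{:}&\phi(t)=(t-1)^2,&\nu=1,&\theta=2;\\
\text{TV:}&\phi(t)=|t-1|/2,&\nu=2.&
\end{array}
\end{equation}
Let $F(x,y)=y\phi(x/y)$, with $F(x,0)$ defined as the limit when $y\downarrow0$.

\begin{definition}
A \emph{rule} uses $Y_1,\dots,Y_n$ and an independent random seed to produce a finite measurable partition of $\R^d$ into labelled cells $A$, and weights $u_A\ge0$ that sum to one. Its \emph{plug-in estimator} is
\[
\Dh=\sum_AF(P_n(A),u_A).
\]
The rule is \emph{rank-based} if, given the seed, the label of a point $x$ depends only on the order relations among $x,Y_1,\dots,Y_n$ in each coordinate, and the weights depend only on these relations among the $Y_i$.
\end{definition}

To \emph{split} a box along coordinate $j$ with prescribed positive counts, sort its $Y$-points by that coordinate and form consecutive groups of those sizes. Cut at the last point of every group except the final one, using intervals closed on the right. The following two rules are rank-based. Both use $u_A=Q_n(A)$.

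\begin{algo}[Equal-mass partition]\label{alg:gess}
The input is an integer $k$ and a box with at least $k^d$ sample points. For $j=1,\dots,d$, split every current box along coordinate $j$ into $k$ boxes, with counts as equal as possible.
\end{algo}

The estimator analysed by \citet{lm} applies Algorithm~\ref{alg:gess} to $\R^d$, with $m=k^d$ dividing $n$.

\begin{algo}[Peeled partition]\label{alg:peel}
The input consists of positive integers $J$ and $k_0,\dots,k_{J-1}$. Put $n_t=\lfloor n2^{-t}/(4d)\rfloor$ and start with $B=\R^d$.
\begin{enumerate}
\item For $t=J,J-1,\dots,1$, and within each round for $j=1,\dots,d$, split $B$ along coordinate $j$ into three boxes. The outer two receive $n_t$ points each and have \emph{level} $t$. Replace $B$ by the middle box.
\item Give level $0$ to the final box $B$.
\item Keep the boxes of level $J$ as cells. Apply Algorithm~\ref{alg:gess} with $k=k_t$ to each box of level $t<J$.
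\end{enumerate}
\end{algo}

For a cell $A$, write $p_A=P(A)$, $q_A=Q(A)$ and $r_A=p_A/q_A$, with $r_A=0$ if $q_A=0$. Put $D_\pi=\sum_AF(p_A,q_A)$. As in \citet{lm}, we use $|\Dh-D|\le T_1+T_2$, where
\[
T_1=D-D_\pi=\sum_A\Delta(A),\qquad
\Delta(A)=\int_A[\phi(r)-\phi(r_A)]\,dQ,\qquad
T_2=|\Dh-D_\pi| .
\]
Jensen's inequality and the boundedness of $\phi$ on $[0,L_2]$ give $0\le\Delta(A)\lesssim q_A$.

The optimal rates in terms of cells and samples will be
\[
\rho(m)=\begin{cases}
m^{-\frac1{2d}},&\alpha>d+1,\\
m^{-\frac1{2d}}(\log m)^{1+\frac1{2d}},&\alpha=d+1,\\
m^{-\frac1{d+d\beta}},&\alpha<d+1,
\end{cases}
\qquad
\psi_\nu(n)=\begin{cases}
n^{-\frac1{2d+\nu}},&\sigma<2d+\nu,\\
n^{-\frac1{2d+\nu}}\log n,&\sigma=2d+\nu,\\
n^{-\frac1\sigma},&\sigma>2d+\nu.
\end{cases}
\]
The equality $\sigma=2d+\nu$ means $\alpha=d+1$ for $\nu=1$, and $\alpha=d$ for $\nu=2$. Our upper and lower bounds use the same scales. For large $M$, set
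\begin{equation}\label{eq:scales}
J=\lfloor\sigma^{-1}\log_2M\rfloor,\qquad
\eta_t=(2^{t\sigma}/M)^{1/(2d+\nu)}\le1\quad(0\le t\le J).
\end{equation}
Summing a geometric series gives
\begin{equation}\label{eq:sum}
2^{-J}\lesssim\psi_\nu(M)\asymp\sum_{t=1}^J2^{-t}\eta_t\asymp\sum_{t=0}^J2^{-t}\eta_t .
\end{equation}
Substitution in each of the three cases shows that
\begin{equation}\label{eq:convert}
M\psi_1(M)\asymp m\quad\Longrightarrow\quad\psi_1(M)\asymp\rho(m).
\end{equation}

\section{A convergence rate of the sampling error}
For a partition with $m$ cells and positive weights, define
\[
Z_A=q_A/u_A,\qquad S=\sum_Au_A(Z_A-1)^2 .
\]
We also write $\delta_n=n^{-1/2}\log n$, $\xi_1(x)=\min\{x,1/n\}$ and $\xi_2(x)=\min\{x,\sqrt{x/n}\}$.

\begin{lemma}[The error of the cell masses]\label{lem:tree}
Let $(P,Q)\in\cP$. Use Algorithm~\ref{alg:gess} on $\R^d$, or Algorithm~\ref{alg:peel} with all counts positive. Then
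\[
\|Z_A-1\|_{L^2}\lesssim(nu_A)^{-1/2}+\delta_n,\qquad \E S\lesssim m/n+\delta_n^2 .
\]
If $f$ is a bounded function and $f_A$ is its $Q$-average on $A$, then
\begin{equation}\label{eq:linear}
\E\Big|\sum_Af_A(u_A-q_A)\Big|\lesssim\|f\|_\infty(n^{-1/2}+m/n).
\end{equation}
\end{lemma}

\begin{proof}
Almost surely there are no ties, and the continuous density $q$ is positive at every $Y_i$. Hence every box has positive mass. Call a sample point a \emph{pivot} once it has defined a cut. A pivot for coordinate $j$ lies on the upper $j$-th face of every later box containing it. Thus each current box contains at most $d$ pivots. In total there are at most $m-1$ pivots.

At any stage, condition on the \emph{history}: the indices and positions of the pivots of each cut, and the current box of every index. Given the pivots, the history occurs exactly when every other point falls in its assigned box. The other points are therefore conditionally independent, and those in $B$ have law $Q(\cdot\mid B)$. At the final stage this yields
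\[
\E\Big[\int f\,dQ_n\;\Big|\;\text{history}\Big]=\sum_Af_Au_A+O(\|f\|_\infty m/n).
\]
Since $\sum_Af_Aq_A=\int f\,dQ$, we obtain \eqref{eq:linear}.

Now consider a split of a box $B$ with $n_B$ points, of which $N\ge n_B-d$ are not pivots. Transform the splitting coordinate by its distribution function under $Q(\cdot\mid B)$. The $N$ points become uniform. Let $U_i$ be their order statistics, with $U_i=0$ for $i\le0$ and $U_i=1$ for $i>N$. The boundary after the first $i$ of all $n_B$ points lies in $[U_{i-d},U_{i+1}]$, including when $i=0$ or $i=n_B$.

For a child $B'$, it follows that $Q(B')/Q(B)$ lies between two sums of uniform spacings, each with a conditionally fixed number $n_{B'}+O(1)$ of terms. A sum of $l$ spacings has mean $l/(N+1)$ and variance at most $l/(N+1)^2$. Also $n_B/(N+1)=1+O(1/n_B)$. With $Z_B=nQ(B)/n_B$, we get
\[
\E[(Z_{B'}/Z_B-1)^2\mid\text{history}]\lesssim1/n_{B'} .
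\]
Hence $\|Z_{B'}-Z_B\|_{L^2}\le Cn_{B'}^{-1/2}\|Z_B\|_{L^2}$. Iterating over the boxes on the path to a cell $A$ gives
\[
1+\|Z_A-1\|_{L^2}\le\prod_{B}(1+Cn_B^{-1/2}).
\]
The path has $O(\log n)$ boxes. All but at most $d+1$ of them contain at least $n/2$ points, and all contain at least $nu_A$ points. So $\sum_Bn_B^{-1/2}\lesssim(nu_A)^{-1/2}+\delta_n\lesssim1$, which proves the first bound. The weights are deterministic, and summation gives the bound on $\E S$.
\end{proof}

\begin{lemma}[The error of random sampling]\label{lem:T2}
In the setting of Lemma~\ref{lem:tree}, let $\phi$ be one of \eqref{eq:three}. Then $T_2\le T_1/3+U$, where $U\ge0$ and
\[
\E U\lesssim\sum_A\xi_\nu(u_A)+\delta_n .
\]
\end{lemma}

\begin{proof}
Note that $u_A\ge1/n$. For TV, we have $2T_2\le\sum_A|P_n(A)-p_A|+\sum_Au_A|Z_A-1|$. The claim follows from Lemma~\ref{lem:tree} and $\E|P_n(A)-p_A|\le(\E p_A/n)^{1/2}\lesssim(u_A/n)^{1/2}$.

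For KL and $\chi^2$, expand $\phi$ at $r_A$. Using $\phi(t)-t\phi'(t)=1-t^\theta$ and $\sum_A(u_A-q_A)=0$, we find
\begin{equation}\label{eq:expand}
\Dh-D_\pi=\sum_A\phi'(r_A)(P_n(A)-p_A)+\sum_Ar_A^\theta(q_A-u_A)+\sum_Ae_A ,
\end{equation}
where $0\le e_A\le L_2(P_n(A)-r_Au_A)^2/(r_Au_A)$. Cells with $r_A=0$ contain no $X_i$ and are omitted from the first and third sums.

Given the $Y$-sample, the first sum has mean zero and variance at most $n^{-1}\sum_Aq_Ar_A\phi'(r_A)^2\lesssim1/n$. Since $Z_A\le2+(Z_A-1)^2$, the conditional mean of the third is at most a constant times
\[
\sum_AZ_A/n+S\lesssim m/n+S .
\]

For the second sum, apply \eqref{eq:linear} with $f=r^\theta$. If $\theta=1$, then $f_A=r_A$ and we are done. If $\theta=2$, then $f_A-r_A^2=\Delta(A)/q_A\le L_2^2$, and it remains to bound $\sum_A\Delta(A)|q_A-u_A|/q_A$. Cells with $|Z_A-1|\le1/4$ contribute at most $T_1/3$. The other cells contribute at most $4L_2^2S$.
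\end{proof}

\section{The optimal rate of the approximation error of numerical integration}
We first describe the pairs used in all our lower bounds. Put $a=\min\{1/2,(L_2-1)/2\}$ and $b=a/(2L_2)$. For a constant $\lambda>0$, define
\[
G_t=(\lambda2^{t/\alpha},\lambda2^{(t+1)/\alpha})^d,\qquad\Lambda_t=2^{t(1+\beta)}\qquad(t\ge0).
\]
These \emph{blocks} have disjoint projections on each axis. Give them masses $w_0=1-b$ and $w_t=b2^{-t}$ for $t\ge1$. We identify each block with $(0,1)^d$ by translation and scaling. A \emph{tent} of mass $\mu$ on an interval of length $l$ is the symmetric triangular function with that base and integral. Its height is $2\mu/l$ and its slope is $4\mu/l^2$.

Fix $r_0,r_1\in(0,L_2)$ such that $\phi$ is not affine between them. Then
\[
\kappa=\phi(r_0)+\phi(r_1)-2\phi\big((r_0+r_1)/2\big)>0 .
\]

\begin{proposition}\label{prop:family}
Let $Q(G_t)=w_t$. Suppose that, in the unit coordinates of $G_t$, the conditional density is a product of $d$ densities. Each factor is a finite sum of tents on disjoint intervals, with heights at most $6$ and slopes at most $36\Lambda_t$. For $t\ge1$, let $r$ equal $r_0$ or $r_1$ on each product of tent bases. On $G_0$, let $r$ be the constant that makes $dP=r\,dQ$ a probability measure. For a suitable $\lambda$, the following hold.
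\begin{itemize}
\item[\emph{(a)}] The pairs $(P,Q)$ and $(Q,Q)$ belong to $\cP$, and $|r-1|\le a$ on $G_0$.
\item[\emph{(b)}] If $r=r_i$ on a subset of $A$ of $Q$-mass $\mu_i$, for $i=0,1$, then $\Delta(A)\ge\kappa\min\{\mu_0,\mu_1\}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) On $G_0$ we have $|r-1|\le bL_2/(1-b)\le a$, so $r<L_2$ everywhere. In this part, let $C$ depend only on $d,\alpha,L_2$. Both tail probabilities at $s$ are at most $C(\lambda/s)^\alpha$. The tail condition therefore holds when $\lambda$ is a small multiple of $c^{1/\alpha}$. On each product of tent bases in $G_t$, the Lipschitz constants of $p$ and $q$ are at most
\[
Cw_t\Lambda_t(\lambda2^{t/\alpha})^{-(d+1)}\le C\lambda^{-(d+1)}=:C_0c^{-\beta}\le L_1 .
\]
Both densities vanish on the boundaries of these products and outside their union, so the same bound holds on $\R^d$.

(b) Let $l$ be a supporting line of $\phi$ at $r_A$. Then
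\[
\Delta(A)=\int_A(\phi-l)(r)\,dQ\ge\min\{\mu_0,\mu_1\}\,[\phi(r_0)+\phi(r_1)-l(r_0)-l(r_1)] .
\]
Finally, $l(r_0)+l(r_1)\le2\phi((r_0+r_1)/2)$.
\end{proof}

The next lemma is the main step. It makes no assumption on the shape of the cells.

\begin{lemma}[Hidden windows]\label{lem:window}
Let $\cT$ be a finite set of positive integers. For $t\in\cT$, let $\eta_t$ be the reciprocal of a positive integer, and put
\[
h=\sum_{t\in\cT}w_t\eta_t,\qquad v_t=2^d\eta_t^{2d}2^{-t\sigma}.
\]
There is a random pair of the form in Proposition~\ref{prop:family}, with $Q(\{r=r_1\}\setminus G_0)\le h$, such that every rank-based rule satisfies
\begin{equation}\label{eq:window}
\E T_1\ge\frac{\kappa}{4d}\Big(h-\E\sum_A\max_{t\in\cT}\eta_t\min\{q_A,v_t\}\Big).
\end{equation}
The expectations include the choice of the pair. If all $\eta_t=1$, then \eqref{eq:window} holds for every rule.
\end{lemma}

\begin{proof}
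\emph{Step 1: a random coloring.} Let $Q^\circ$ be uniform on each $G_t$, with mass $w_t$. For $t\in\cT$, put $N_t=\lfloor\Lambda_t/\eta_t\rfloor$ and $K_t=N_t/\eta_t\ge\Lambda_t/(2\eta_t^2)$. Divide $(0,1)$ into $K_t$ equal intervals. This divides $G_t$ into $K_t^d$ \emph{atoms}, each of mass $w_tK_t^{-d}\le v_t$. Group the intervals into $1/\eta_t$ \emph{windows} of $N_t$ consecutive intervals.

Independently for each $t\in\cT$, choose a uniform window $(s_t,s_t+\eta_t)$ and a uniform coordinate $j_t$, and toss a fair coin for each interval in the window. A point of $G_t$ is \emph{red} if its $j_t$-th coordinate lies in an interval of the window whose coin shows heads. All other points of $\bigcup_{t\ge1}G_t$ are \emph{blue}. The red mass is at most $h$. Let $dP^\circ/dQ^\circ$ be $r_1$ on red points, $r_0$ on blue points, and the normalizing constant on $G_0$.

\emph{Step 2: stretching the windows.} For $t\in\cT$, let the density $g_t$ consist of
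\begin{itemize}
\item one tent of mass $s_t$ on $(0,1/3)$;
\item $N_t$ tents of mass $1/K_t$ on equal subintervals of $(1/3,2/3)$;
\item one tent of mass $1-s_t-\eta_t$ on $(2/3,1)$.
\end{itemize}
The heights are at most $6$, and the slopes are at most $36\max\{1,N_t^2/K_t\}\le36\Lambda_t$. For $t\notin\cT$, let $g_t$ be a single tent on $(0,1)$.

Define $\tau:\R\to\R$ as the rescaled quantile function of $g_t$ on the projection of $G_t$, and as the identity elsewhere. This map is strictly increasing. Apply it to every coordinate, and let $(P,Q)$ be the image of $(P^\circ,Q^\circ)$. Each interval of the chosen window becomes the base of a tent. Hence $(P,Q)$ has the form in Proposition~\ref{prop:family}.

Couple the samples from the two pairs through $\tau$. All order relations are preserved. For a rank-based rule, the quantities $p_A$, $q_A$, $P_n(A)$, $u_A$ and $D$ are therefore the same for both pairs. So we may work with $(P^\circ,Q^\circ)$, where the partition and weights are \emph{independent of the coloring}. If all $\eta_t=1$, then $\tau$ is deterministic, and the same holds for any rule after pulling its cells back by $\tau$.

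\emph{Step 3: two points in one cell.} Fix $x\in G_t$ with $t\in\cT$, and a point $y\in\bigcup_{s\ge1}G_s$ outside the atom of $x$. We claim that
\begin{equation}\label{eq:pair}
\mathbb P\{x\text{ is red and }y\text{ is blue}\}\ge\eta_t/(4d).
\end{equation}
If $y\in G_t$, the points lie in different intervals in some coordinate $j$. With probability $\eta_t/d$, we have $j_t=j$ and the window contains $x_j$. The coins then give the required colors with probability at least $1/4$. If $y\notin G_t$, the colors are independent, $x$ is red with probability $\eta_t/2$, and $y$ is blue with probability at least $1/2$. This proves \eqref{eq:pair}.

Fix the partition and a cell $A$ with $q'=Q^\circ(A\setminus G_0)>0$. Let $\mu_1$ and $\mu_0$ be its red and blue masses. Proposition~\ref{prop:family}(b) gives $\Delta(A)\ge\kappa\mu_0\mu_1/q'$. Integrate \eqref{eq:pair} over $x,y\in A\setminus G_0$. The average over the coloring satisfies
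\begin{align*}
\frac{4d}{\kappa}\,\E\Delta(A)
&\ge\sum_{t\in\cT}\eta_tQ^\circ(A\cap G_t)\Big(1-\frac{\min\{q',v_t\}}{q'}\Big)\\
&\ge\sum_{t\in\cT}\eta_tQ^\circ(A\cap G_t)-\max_{t\in\cT}\eta_t\min\{q_A,v_t\}.
\end{align*}
The final bound is trivial when $q'=0$. Sum over the cells and average over the partition.
\end{proof}

We turn to upper bounds. Let $H_R=[-R,R]^d$. For a bounded box $A$, let $\ell(A)$ be the sum of its side lengths and $|A|$ its volume. The function $p-r_Aq$ is $L_1(1+L_2)$-Lipschitz and integrates to zero on $A$. Hence
\begin{equation}\label{eq:osc}
\sup_A|p-r_Aq|\lesssim\ell(A),\qquad\int_A|r-r_A|\,dQ\lesssim\ell(A)|A| .
\end{equation}
Assumption~\ref{ass}(a) and the Cauchy--Schwarz inequality give $\Delta(A)\lesssim(q_A\ell(A)|A|)^{1/2}$. If $Z_A>2$, then $q_A\le2u_A(Z_A-1)^2$. In all cases, therefore,
\begin{equation}\label{eq:cell}
\Delta(A)\lesssim u_A(Z_A-1)^2+\min\big\{u_A,(u_A\ell(A)|A|)^{1/2}\big\},
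\end{equation}
where the minimum is $u_A$ for an unbounded box.

\begin{proposition}\label{prop:geometry}
Apply Algorithm~\ref{alg:gess} to a box $B$. For every $R>0$,
\[
\sum_{A\subset H_R}(u_A\ell(A)|A|)^{1/2}\lesssim\big(Q_n(B)R^{d+1}/k\big)^{1/2}.
\]
The cells that meet both $H_R$ and its complement have total weight at most $4d/k$.
\end{proposition}

\begin{proof}
The $j$-th side of a cell is fixed by its $j$-th split. Each child has at most $2/k$ of its parent's weight. Among the children of one parent, the $j$-th sides contained in $[-R,R]$ have total length at most $2R$. Summing over parents and over $j$ gives $\sum_{A\subset H_R}u_A\ell(A)\le4dRQ_n(B)/k$. Since $\sum_{A\subset H_R}|A|\le(2R)^d$, the first claim follows from Cauchy--Schwarz. A cell in the second claim has a side containing $R$ or $-R$. In each split, the new side of at most two children does so.
\end{proof}

\begin{lemma}[The error of the peeled partition]\label{lem:peel}
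Let $\nu\in\{1,2\}$, and let $M$ be large with $M\le c_1n$, where $c_1$ is a small constant. Use Algorithm~\ref{alg:peel} with the scales \eqref{eq:scales} and $k_t=\lceil\Lambda_t/\eta_t^2\rceil$. All counts are then positive, and
\[
\sum_A\xi_\nu(u_A)\lesssim(M/n)^{1/\nu}\psi_\nu(M),\qquad\sup_{\cP}\E T_1\lesssim\psi_\nu(M).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:scales}, $k_t^d\asymp M2^{-t}\eta_t^\nu$. Also $n_J\gtrsim M^{1-1/\sigma}$. Thus $n_J\ge\beta+1$ and $k_t^d\le n_t$ for large $M$ and small $c_1$. The middle box always holds at least $n/2$ points, so all counts are positive.

There are at most $2d$ boxes of level $t$, each of weight at most $2^{-t}$. For $t<J$, their cells contribute $O(k_t^d/n)$ to $\sum_A\xi_1(u_A)$. By Cauchy--Schwarz, they contribute $O((2^{-t}k_t^d/n)^{1/2})$ to $\sum_A\xi_2(u_A)$. For the chosen $\nu$, this is $O((M/n)^{1/\nu}2^{-t}\eta_t)$. Level $J$ contributes $O(n^{-1/\nu})$. Since $\psi_\nu(M)\ge M^{-1/3}$, the first bound follows from \eqref{eq:sum}. As $\xi_1\le\xi_2$, Lemma~\ref{lem:tree} then gives $\E S\lesssim\psi_\nu(M)$.

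For $t<J$, let $R_t$ be the least $R$ such that $H_R$ contains the middle box left after round $t+1$. All boxes of level $t$ lie in $H_{R_t}$. If $R_t>s$, at least $n_{t+1}$ sample points have norm greater than $s$. A union bound gives
\[
\mathbb P\{R_t>s\}\le\min\big\{1,(ecns^{-\alpha}/n_{t+1})^{n_{t+1}}\big\}\le\min\big\{1,(C2^ts^{-\alpha})^{\beta+1}\big\}.
\]
Because $d+1=\alpha\beta$, integration yields $\E R_t^{d+1}\lesssim2^{t\beta}$. By \eqref{eq:cell} and Proposition~\ref{prop:geometry},
\[
\E T_1\lesssim\E S+2^{-J}+\sum_{t<J}\big(2^{t(\beta-1)}/k_t\big)^{1/2}
\le\E S+2^{-J}+\sum_{t<J}2^{-t}\eta_t\lesssim\psi_\nu(M).\qedhere
\]
\end{proof}

\begin{theorem}[The optimal number of cells]\label{thm:cells}
Let Assumption~\ref{ass} hold and let $m$ be large. For every $n$, every rank-based rule with at most $m$ cells satisfies $\sup_{\cP}\E T_1\gtrsim\rho(m)$. If $n\ge m^2$, Algorithm~\ref{alg:peel} with suitable inputs has at most $m$ cells and satisfies $\sup_{\cP}\E T_1\lesssim\rho(m)$.
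\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:window} with $\cT=\{1,\dots,J\}$ and the scales \eqref{eq:scales}, replacing each $\eta_t$ by $1/\lceil1/\eta_t\rceil$. This decreases $\eta_t$ by a factor of at most two. For either value of $\nu$, we have
\begin{equation}\label{eq:choice}
h\asymp\psi_\nu(M),\qquad\eta_t^\nu v_t\le2^d/M .
\end{equation}
With $\nu=1$, inequality \eqref{eq:window} gives $\E T_1\ge\frac\kappa{4d}(h-2^dm/M)$. Choose $M$ so that $M\psi_1(M)$ is a large constant multiple of $m$. Then $\E T_1\gtrsim\psi_1(M)\asymp\rho(m)$ by \eqref{eq:convert}.

For the upper bound, make $M\psi_1(M)$ a small constant multiple of $m$. Then $M\lesssim m^{3/2}$, so Lemma~\ref{lem:peel} applies with $\nu=1$. The number of cells equals $n\sum_A\xi_1(u_A)\lesssim M\psi_1(M)$, and so is at most $m$. The error bound follows from \eqref{eq:convert}.
\end{proof}

\section{The optimal rate of the $\phi$-divergence estimator}
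Partitioning lowers the divergence, while sampling tends to raise the estimate. A lower bound for $\Dh$ must rule out cancellation between these errors. We do so by comparing each pair $(P,Q)$ with $(Q,Q)$.

We use the following inequalities, which come from Taylor's formula and $\log t\le t-1$:
\begin{equation}\label{eq:quad}
\frac{(x-y)^2}{2\max\{x,y\}}\le x\log\frac xy-x+y\le\frac{(x-y)^2}{y}.
\end{equation}

\begin{proposition}\label{prop:binomial}
Let $n\hat x$ be binomial with parameters $(n,x)$, and put $V(x)=\E[\hat x\log(\hat x/x)]$, with $V(0)=0$.
\begin{itemize}
\item[\emph{(a)}] We have $\E|\hat x-x|\le2\xi_2(x)$. For every $u$, $\E|\hat x-u|\ge\max\{|x-u|,\frac12\E|\hat x-x|\}$.
\item[\emph{(b)}] If $x\le3/4$, then $\E|\hat x-x|\gtrsim\xi_2(x)$ and $V(x)\gtrsim\xi_1(x)$.
\item[\emph{(c)}] If $y\in[0,1]$, $x/2\le y\le3x/2$ and $1-y\le3(1-x)/2$, then $V(y)\lesssim V(x)$.
\end{itemize}
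\end{proposition}

\begin{proof}
Part (a) follows from the triangle and Jensen inequalities. For (b), put $v=nx(1-x)$. The variable $n(\hat x-x)$ has variance $v$, third moment at most $v$, and fourth moment at most $v+3v^2$. H\"older's inequality gives $n\E|\hat x-x|\ge v/\sqrt{1+3v}$. By \eqref{eq:quad} and Cauchy--Schwarz, for $0<x<1$,
\[
V(x)\ge\frac{(\E(\hat x-x)^2)^2}{2\E[(\hat x-x)^2(\hat x+x)]}\ge\frac{x(1-x)}{2+4nx}.
\]
These two bounds prove (b).

For (c), Jensen's inequality gives $V(y)\le y\log(1+(1-y)/(ny))$. If $nx\ge1/4$, this is at most $(1-y)/n\lesssim V(x)$ by the last display. If $0<nx<1/4$, it is $O(x\log(1/(nx)))$. Moreover $V(x)\ge x\log(1/(nx))$, because $\hat x\ge1/n$ whenever $\hat x>0$.
\end{proof}

\begin{theorem}[The optimal rank-based plug-in estimator]\label{thm:samples}
Let Assumption~\ref{ass} hold, let $\phi$ be one of \eqref{eq:three}, and let $n$ be large. Then
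\[
\inf_{\text{\rm rank-based rules}}\ \sup_{(P,Q)\in\cP}\E|\Dh-D|\asymp\psi_\nu(n).
\]
Algorithm~\ref{alg:peel}, with inputs depending on $\alpha$, attains this rate.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:T2} and~\ref{lem:peel} with $M=c_1n$.

For the lower bound, fix a rank-based rule with finite worst-case error $\varepsilon$. Take $(r_0,r_1)=(1+a,1-a)$ for TV, and $(r_0,r_1)=(1,1+a)$ otherwise. Thus $r\in[1/2,3/2]$. Use the random pair in \eqref{eq:choice} with $M=n$. Let $\hat p_A$ and $\hat q_A$ be the frequencies of $A$ when the $X$-sample is drawn from $P$ and from $Q$, respectively. The same partition and weights serve for both. Since $(Q,Q)\in\cP$ has divergence zero,
\begin{equation}\label{eq:null}
\E\sum_AF(q_A,u_A)\le\E\sum_AF(\hat q_A,u_A)\le\varepsilon .
\end{equation}
We prove two intermediate inequalities, where $c_2>0$ is a constant:
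\begin{itemize}
\item[(a)] $\E T_1\ge c_2h-C(\varepsilon+n^{-1/2})$;
\item[(b)] $\E\Dh\le\E D_\pi+C(\varepsilon+\sqrt{\varepsilon h}+n^{-1/2})$.
\end{itemize}

\emph{Proof of} (a). Condition on the pair, the partition and the weights. For KL, the mean of $F(\hat q_A,u_A)$ is $F(q_A,u_A)+V(q_A)$. For $\chi^2$ it is at least as large, by \eqref{eq:quad}. For TV it is at least $\frac14\E|\hat q_A-q_A|$. In each case, Proposition~\ref{prop:binomial} bounds it below by a constant times $\xi_\nu(q_A)$ if $q_A\le3/4$. At most one cell has larger mass. Hence
\begin{equation}\label{eq:effective}
\E\sum_A\xi_\nu(q_A)\lesssim\varepsilon+n^{-1/2}.
\end{equation}
By \eqref{eq:choice}, $\eta_t\min\{q_A,v_t\}\lesssim\xi_\nu(q_A)$. For $\nu=2$, this uses $\min\{q_A,v_t\}\le\sqrt{q_Av_t}$. Now \eqref{eq:window} gives (a).

\emph{Proof of} (b). For TV, use
\[
|\hat p_A-u_A|\le|p_A-q_A|+|q_A-u_A|+|\hat p_A-p_A| .
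\]
The conditional mean of the last term is $O(\xi_2(q_A))$. So \eqref{eq:null} and \eqref{eq:effective} give (b).

For KL and $\chi^2$, cells with $q_A=0$ contribute at most $\varepsilon$ in expectation, by \eqref{eq:null}. Every other cell has $u_A>0$ almost surely, since $\varepsilon$ is finite. The conditional mean of $F(\hat p_A,u_A)-F(p_A,u_A)$ is $V(p_A)$ for KL and $p_A(1-p_A)/(nu_A)$ for $\chi^2$. The bounds on $r$ apply to both $A$ and its complement. With Proposition~\ref{prop:binomial}(c), they show that this mean is at most a constant times the same expression at $q_A$. By \eqref{eq:null}, these terms have total expectation $O(\varepsilon)$.

Next, direct expansion gives
\[
F(p_A,u_A)=F(p_A,q_A)+r_A^\theta F(q_A,u_A)+(r_A^\theta-1)(q_A-u_A).
\]
From \eqref{eq:quad}, treating $u_A\le2q_A$ and $u_A>2q_A$ separately, we obtain
\[
|q_A-u_A|\le2\sqrt{q_AF(q_A,u_A)}+4F(q_A,u_A).
\]
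The same inequality gives $q_A(r_A-1)^2\le3F(p_A,q_A)$. Therefore
\[
F(p_A,u_A)\le F(p_A,q_A)+CF(q_A,u_A)+C\sqrt{F(p_A,q_A)F(q_A,u_A)} .
\]
Outside $G_0$, we have $r=1$ except on mass at most $h$. On $G_0$, we have $r=1+O(h)$. Hence $D_\pi\le D\lesssim h$. Summing over the cells and using Cauchy--Schwarz and \eqref{eq:null} proves (b).

Combining (a) and (b), we get
\[
\varepsilon\ge\E(D-\Dh)\ge c_2h-C(\varepsilon+\sqrt{\varepsilon h}+n^{-1/2}).
\]
Since $h\asymp\psi_\nu(n)\ge n^{-1/3}$, this forces $\varepsilon\gtrsim\psi_\nu(n)$.
\end{proof}

\section{Convergence rates of the equal-mass partition and of a fixed grid}

\begin{theorem}[The estimator of Luo and Mehrotra]\label{thm:gess}
Let Assumption~\ref{ass} hold. Apply Algorithm~\ref{alg:gess} to $\R^d$, where $m=k^d$ is large and divides $n$. Put $\gamma=1/(2d+d\beta)$.
\begin{itemize}
\item[\emph{(a)}] There is a pair in $\cP$, independent of $m$ and $n$, for which $T_1\gtrsim m^{-\gamma}$ with probability at least $1-Cn^{-1/2}$.
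\item[\emph{(b)}] If $\phi$ is one of \eqref{eq:three}, then $\sup_{\cP}\E|\Dh-D|\asymp m^{-\gamma}+(m/n)^{1/\nu}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Use Proposition~\ref{prop:family}. On $G_t$ with $t\ge1$, let the first factor consist of $2N_t$ equal tents filling $(0,1)$, where $N_t=\lceil\Lambda_t\rceil$. Let $r$ alternate between $r_0$ and $r_1$ along these tents. Take all other factors to be single tents on $(0,1)$.

Let $t$ be the least integer with $2^{t(2+\beta)}\ge8k$. Then $w_t\asymp m^{-\gamma}\ge n^{-1/2}$, and $N_t\ge4(kw_t+1)$ for large $m$. By Chebyshev's inequality, $Q_n(G_t)\le2w_t$ with probability at least $1-1/(nw_t)$. Work on this event.

The first split produces $k$ slabs. The blocks have disjoint projections, so all but two of the slabs meeting $G_t$ have all their $n/k$ points in $G_t$. Thus at most $2kw_t+2$ slabs meet $G_t$. Call a slab \emph{wide} if it contains mass at least $w_t/N_t$ from $G_t$. This is the mass of one period of $r$. The other slabs cover mass at most $(2kw_t+2)w_t/N_t\le w_t/2$ of $G_t$.

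In a wide slab, each of $r_0$ and $r_1$ occupies at least a quarter of the mass from $G_t$. The same is true in each cell of the slab, because $Q$ is a product on $G_t$. Proposition~\ref{prop:family}(b) gives $T_1\ge\kappa w_t/8$.

(b) By \eqref{eq:cell}, Proposition~\ref{prop:geometry} and Lemma~\ref{lem:tree},
\[
\E T_1\lesssim(R^{d+1}/k)^{1/2}+1/k+R^{-\alpha}+m/n+\delta_n^2 .
\]
Choose $R^{-\alpha}=k^{-1/(2+\beta)}=m^{-\gamma}$. Since $\gamma<1/2$, we have $m^{-\gamma}+m/n\ge n^{-1/3}$, so $\delta_n$ is negligible. Lemma~\ref{lem:T2} now gives the upper bound.

Let $\varepsilon$ be the worst-case error, and first take $P=Q$. By Proposition~\ref{prop:binomial}(a) and (b), $\E|P_n(A)-1/m|\gtrsim(mn)^{-1/2}$ whatever the value of $q_A$. To see this, consider $|q_A-1/m|\ge1/(2m)$ and its negation separately. Summing, and using the Pinsker and Jensen inequalities when $\nu=1$, gives $\varepsilon\gtrsim(m/n)^{1/\nu}$. For the pair in (a), Lemma~\ref{lem:T2} gives
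\[
\varepsilon\ge\tfrac23\E T_1-C\big((m/n)^{1/\nu}+\delta_n\big),\qquad \E T_1\gtrsim m^{-\gamma}.
\]
Together these imply $m^{-\gamma}+(m/n)^{1/\nu}\lesssim\varepsilon+\delta_n$, which proves the lower bound.
\end{proof}

\begin{remark}[A correction]
Lemma~3 and Theorem~1 of \citet{lm} prescribe $m$ of order $\varepsilon^{-\max\{2d,2d\beta\}}$, times a factor that is bounded for $\chi^2$ and TV and polylogarithmic for KL. If $\alpha>(d+1)/2$, this exponent is less than $2d+d\beta$, so $m^{-\gamma}/\varepsilon\to\infty$ as $\varepsilon\to0$. Their sample size is at least of order $m^4$, so $\E U=o(m^{-\gamma})$ in Lemma~\ref{lem:T2}. For the pair in Theorem~\ref{thm:gess}(a), both $T_1$ and $|\Dh-D|$ then exceed $2\varepsilon$ with probability tending to one. Requiring $q>0$ everywhere does not help: for each $n$, mix both distributions with a sufficiently small multiple of the same Gaussian.

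The discrepancy arises in the last step of the proof of their Lemma~3. The conditions imposed there lead to the exponent $(2d^2+2d)(1+1/\alpha)$, which is consistent with Theorem~\ref{thm:gess}. For $\alpha>d+1$, their stated exponent $2d$ is exactly the best possible for rank-based rules, and Algorithm~\ref{alg:peel} attains it.
\end{remark}

Our last result shows that the exponent $2d$ is caused by the use of ranks. It uses add-one weights, similar to those of \citet{bu} for discrete distributions.

\begin{theorem}[A fixed grid]\label{thm:grid}
Let Assumption~\ref{ass} hold and let $\phi$ be one of \eqref{eq:three}. For large $m$, the least value of $\sup_\cP\E T_1$ over all rules with at most $m$ cells has order $m^{-1/(d+d\beta)}$, and a deterministic partition attains it. For large $n$, a deterministic partition with add-one weights satisfies
\[
\sup_\cP\E|\Dh-D|\lesssim n^{-1/(d+d\beta+\nu)} .
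\]
\end{theorem}

\begin{proof}
For the lower bound, use Lemma~\ref{lem:window} with $\cT=\{t\}$ and $\eta_t=1$. Choose $2^t\asymp m^{1/(d+d\beta)}$ large enough that $mv_t\le w_t/2$.

For the upper bounds, we first show that $\Delta(A)\lesssim\ell(A)|A|$ for a bounded box. For TV and $\chi^2$ this follows from \eqref{eq:osc}. For KL, if $\inf_Aq\le\ell(A)$, then $\Delta(A)\lesssim q_A\lesssim\ell(A)|A|$. Otherwise $\sup_Aq\lesssim\inf_Aq$. We may assume $r_A>0$. Using \eqref{eq:quad}, \eqref{eq:osc} and $\int_A|r-r_A|\,dQ\le2r_Aq_A$, we get
\[
\Delta(A)\le\int_A\frac{(r-r_A)^2}{r_A}\,dQ\le2q_A\sup_A|r-r_A|\lesssim\ell(A)|A| .
\]
Divide $H_R$ into $k^d$ equal cubes, and take its complement as one more cell, so that $m=k^d+1$. Then $T_1\lesssim R^{d+1}/k+R^{-\alpha}$. The choice $R^{-\alpha}=k^{-1/(1+\beta)}$ gives $T_1\lesssim m^{-1/(d+d\beta)}$.

For $m\le n$, put $u_A=(nQ_n(A)+1)/(n+m)\ge1/(2n)$. The binomial bound $\E(nQ_n(A)+1)^{-1}\le((n+1)q_A)^{-1}$ gives
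\[
\E S=\E\sum_Aq_A^2/u_A-1\le m/n .
\]
For TV, Cauchy--Schwarz yields $\E T_2\lesssim\sqrt{m/n}$. For KL and $\chi^2$, the first and third sums in \eqref{eq:expand} are bounded as before. The second has expected absolute value $O(n^{-1/2}+m/n)$, since the $r_A$ are deterministic and $\sum_A|u_A-Q_n(A)|\le2m/n$. The total error is therefore
\[
O\big(m^{-1/(d+d\beta)}+(m/n)^{1/\nu}+n^{-1/2}\big).
\]
Balancing the first two terms finishes the proof.
\end{proof}

\section{Concluding Remarks}
Under Assumption~\ref{ass}, we have found the best approximation rate of rank-based partitions, and the best rate of their plug-in estimators for KL, $\chi^2$ and TV. The equal-mass partition loses accuracy in two ways. It allocates cells poorly across the tails, which peeling repairs. It also cannot locate stretched slabs of low density, which no rank-based rule can do. The second loss dominates the optimal cell count when $\alpha>d+1$.

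The lower bounds do not cover partitions chosen using both samples, or estimators with additive bias corrections. We have also not optimized the dependence on the confidence level.

\end{document}
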